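# The communication cost of detecting a zero principal angle between two subspaces

Claude

*Autonomous unpublished manuscript*

Jiao, Shen, Li and Gu [1] proved that Gaussian random projection into $O(d)$ dimensions approximately preserves all principal angles between two $d$-dimensional subspaces; see also [2]. Two parties who hold one subspace each can therefore compare them by exchanging $O(d^2)$ numbers. This paper asks how much they must exchange, by any method, to learn whether the smallest principal angle $\theta_1$ is zero.

**Definition 1.** (Zero Angle Detection) Alice holds $\mathcal X_1$ and Bob holds $\mathcal X_2$, both $d$-dimensional subspaces of $\mathbb R^N$. They are promised that $\theta_1=0$ or $\theta_1\ge\gamma$. They share randomness and send $r$ messages in turn, Alice first. Each message is an arbitrary measurable function of what its sender knows, written in a prefix-free code. The receiver of the last message must accept if $\theta_1=0$ and reject otherwise, with error probability at most $1/3$. The least worst-case total number of bits is denoted by $K_r(d,N,\gamma)$.

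Throughout, $c$ and $C$ are positive absolute constants, and $d\ge C$. For $\gamma=\pi/2$, the task is to tell intersecting subspaces from orthogonal ones.

**Theorem 1.** There is $N_0(d)$ such that for all $r\ge1$ and $N\ge N_0(d)$,

$$c\,d^{\,1+\frac1{2r}}\le K_r(d,N,\pi/2)\le C\,r\,d^{\,1+\frac1{2r}}.\tag{1}$$

The upper bound holds for every $N$.

Thus one message costs $\Theta(d^{3/2})$ bits, two cost $\Theta(d^{5/4})$, and so on. For coordinate subspaces the task is sparse set disjointness, where $O(d)$ bits suffice [3], even with $O(\log^*d)$ messages [4]. For general subspaces, $O(d)$ bits would require $\Omega(\ln d)$ messages.

**Theorem 2.** Let $0<\gamma\le\pi/4$, $N\ge8d$ and $\rho=\frac{1+\sin\gamma}{1-\sin\gamma}$. For all $r\ge1$,

$$K_r(d,N,\gamma)\ge c\,\gamma^5d^{3/2}\rho^{-r}.\tag{2}$$

Conversely, $K_r(d,N,\gamma)\le C\gamma^{-2}d\ln^2d$ whenever $r\ge C\gamma^{-1}\ln d$.

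The converse is attained by random projection followed by Chebyshev iteration. For fixed $\gamma$ and $\delta$, its $O(\gamma^{-1}\ln d)$ messages are therefore optimal, up to a factor depending only on $\delta$, among all protocols with at most $d^{3/2-\delta}$ bits.

**Corollary 1.** Let $0<\delta<1/2$, $d\ge d_0(\delta)$ and $d^{-\delta/6}\le\varepsilon\le1/30$. Suppose a randomized algorithm reads the rows of an arbitrary $2d\times8d$ matrix $\mathbf M$ in order, keeps at most $d^{3/2-\delta}$ bits between rows, and estimates the largest eigenvalue of $\mathbf M^{\rm T}\mathbf M$ within a factor $1\pm\varepsilon$ with probability $2/3$. Then it makes at least $c\,\delta\,\varepsilon^{-1/2}\ln d$ passes.

This is the order of the iteration count of the Lanczos method [5].

The closest communication results concern a vector and a subspace [6, 7, 8], or subspaces over finite fields [9]. Quadratic memory bounds are known for finding a null vector [10] or an accurate top eigenvector [11] in one pass. Other spectral lower bounds restrict the algorithm to linear sketches [12] or matrix–vector products [13]. In distributed optimization, Arjevani and Shamir [14] asked for multi-round lower bounds without structural restrictions. The bounds here allow interaction, place no restriction on the messages, and apply although the output is a single bit.

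Two gaps remain. With unlimited messages, (1) only places the cost between $cd$ and $Cd\ln d$. The exponent $3/2$ in (2) is not claimed to be optimal.

## 1 Notation

Bold letters denote vectors and matrices. The uniform probability measure on the $d$-dimensional subspaces of $\mathbb R^n$ is $\mu$, and $\mu_A$ is $\mu$ conditioned on a set $A$. The uniform probability measure on the unit sphere of $\mathbb R^n$ is $\sigma$. A function $h$ on the sphere is extended by $h(\mathbf x)=h(\mathbf x/\|\mathbf x\|)$, and $Rh(\mathcal X)$ is its average over the unit sphere of $\mathcal X$.

Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. TV is total variation distance. All sets are Borel, and null sets are ignored.

We use two laws for the inputs.

- Under $\mathbb Q$, the subspaces $\mathcal X_1,\mathcal X_2$ are independent with law $\mu$.
- Under $\mathbb P$, a vector $\mathbf v$ is drawn from $\sigma$, and then $\mathcal X_1,\mathcal X_2$ are drawn independently and uniformly among the subspaces containing $\mathbf v$. Each $\mathcal X_l$ has law $\mu$, and given $\mathcal X_l$, the vector $\mathbf v$ is uniform on its unit sphere.

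For a deterministic protocol, $T_t$ denotes the first $t$ messages. The inputs that produce a given value of $T_t$ form a rectangle $A\times B$. If the receiver of message $t$ holds $\mathcal X_l$, we put

$$J_t:=I(\mathbf v;T_t\mid\mathcal X_l)\quad\text{under }\mathbb P,\qquad J_0:=0.$$

Two elementary facts are used repeatedly. If $h$ is a density with respect to a probability measure, $\mathbf a$ is uniform on the unit sphere of $\mathbb R^m$, and $\|\mathbf x\|=1$, then

$$\int h\ln_+h\le\int h\ln h+\frac1{\rm e},\qquad \mathbb E\exp\!\big(m(\mathbf a^{\rm T}\mathbf x)^2/4\big)\le\sqrt2.\tag{3}$$

The second holds because the even moments of $\sqrt m\,\mathbf a^{\rm T}\mathbf x$ are at most those of a standard Gaussian.

## 2 Main body of the proof of Theorems 1 and 2

The upper bounds are proved in section 8. The lower bounds rest on three lemmas. The first is the main step: it shows that deciding whether $\mathbf v$ exists requires learning a great deal about it.

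**Lemma 1.** (Detection Requires Information) Let $n>d$ and $r\le d$. Suppose a deterministic protocol with $r$ messages and $K$ bits satisfies $\mathbb P(\text{accept})-\mathbb Q(\text{accept})\ge1/4$. Put $\kappa:=100K+d$. Then there is a deterministic protocol with $r$ messages in which each $T_t$ takes at most ${\rm e}^\kappa$ values and

$$\sum_{t=1}^r\Big(\frac{1+J_t}{\sqrt d}\Big)^{1/4}\ge c.\tag{4}$$

**Lemma 2.** (Growth of Information) Let $n>d$. If each $T_t$ of a deterministic protocol takes at most ${\rm e}^\kappa$ values, where $\kappa\ge d$, then

$$J_t+2\le\frac{321\kappa}{d}\,(J_{t-1}+2),\tag{5}$$

$$J_t\le\frac{n-d}{d}\,J_{t-1}+\frac\kappa d.\tag{6}$$

**Lemma 3.** (Independent Subspaces)

(a) If $0<\gamma\le\pi/4$ and $n=d+\lceil(\sqrt{\rho d}+24)^2\rceil$, then $\mathbb Q(\theta_1\ge\gamma)\ge0.99$.

(b) Let $\mathbb Q^\perp$ be the uniform law on pairs of orthogonal subspaces. For fixed $d$, $\sup_{A,B}|\mathbb Q^\perp(A\times B)-\mathbb Q(A\times B)|\to0$ as $n\to\infty$.

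The proofs are given in sections 3, 6 and 7.

Subsets of $\{1,\dots,d\}$, padded to size $d$ with private elements, give coordinate subspaces of $\mathbb R^{3d}$. The lower bound for set disjointness [17] therefore gives

$$K_r(d,N,\gamma)\ge cd\qquad(N\ge3d).\tag{7}$$

In particular, $\kappa\le CK$ whenever we apply Lemma 1.

**Lower bound in (1).** By (7) we may assume $r\le\ln d$. We may also assume that the protocol uses $K\le d^2$ bits. For each value of the shared randomness, the accepted inputs form at most $2^K$ disjoint rectangles. By Lemma 3(b), for a large enough $n=N_0(d)$, the acceptance probabilities under $\mathbb Q$ and $\mathbb Q^\perp$ differ by at most $0.01$. Hence some value of the randomness gives a protocol to which Lemma 1 applies.

Now (5) gives $1+J_t\le2(321\kappa/d)^t$. Summing the geometric series in (4), we obtain $(321\kappa/d)^r\ge c\sqrt d$, so $K\ge cd^{1+1/(2r)}$.

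**Lower bound (2).** We have $\rho\ge{\rm e}^{2\sin\gamma}\ge{\rm e}^\gamma$. If $r>\sqrt d$, then $\gamma^5\rho^{-r}\le Cd^{-5/2}$, and (7) suffices.

Otherwise take $n$ from Lemma 3(a). Since $\rho<6$, we have $n\le8d\le N$. Again Lemma 1 applies after fixing the randomness. The ratio $(n-d)/d$ lies between $\rho$ and $\rho(1+25/\sqrt d)^2$, so (6) gives

$$1+J_t\le\frac{C\kappa\rho^t}{\gamma d}\qquad(t\le\sqrt d).$$

Inserting this into (4) yields $c\le\gamma^{-1}\big(\kappa\rho^r/(\gamma d^{3/2})\big)^{1/4}$, which proves (2).

**Corollary 1.** Let the rows of $\mathbf M$ be an orthonormal basis of $\mathcal X_1$ followed by one of $\mathcal X_2$. The largest eigenvalue of $\mathbf M^{\rm T}\mathbf M$ is $1+\cos\theta_1$. For $\gamma=4\sqrt\varepsilon\le\pi/4$, it is either $2$ or at most $2-7\varepsilon$, so the algorithm solves zero angle detection.

By passing the memory state back and forth, $p$ passes give a protocol with $2p-1$ messages. Since $\rho\le{\rm e}^{3\gamma}$, (2) implies

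$$2p\,d^{3/2-\delta}\ge c\,\varepsilon^{5/2}d^{3/2}{\rm e}^{-24p\sqrt\varepsilon}.$$

Using $p\le\varepsilon^{-1/2}{\rm e}^{p\sqrt\varepsilon}$, we get ${\rm e}^{25p\sqrt\varepsilon}\ge c\varepsilon^3d^\delta\ge cd^{\delta/2}$. □

## 3 Proof of Lemma 1

### 3.1 Problem Transformation

We make each party reveal somewhat more than the protocol requires, so that its set of possible inputs always has an expansion property. Repeated splitting along sparse cuts is the idea of expander decomposition [15], and controlling a decomposition by an entropy decrement is an idea of Austin [16]. Here expansion is measured by a Gaussian sample from the subspace.

Let $k=\lfloor d/2\rfloor$. Given $\mathcal X$, let $\mathbf G\in\mathbb R^{n\times k}$ have independent columns, each a standard Gaussian vector of $\mathcal X$.

**Definition 2.** (Stable Set) Let $\mu(A)>0$ and $\mathcal X\sim\mu$. A subset $E\subset A$ with $0<\mu(E)\le\mu(A)/2$ is a *sparse cut* of $A$ if some set $F$ of matrices satisfies

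$$\Pr\big(\mathcal X\in A,\ 1_E(\mathcal X)\ne1_F(\mathbf G)\big)<\mu(E)/40.$$

The set $A$ is *stable* if it has no sparse cut.

Let $\nu_A$ and $\nu$ be the laws of $\mathbf G$ when $\mathcal X\sim\mu_A$ and $\mathcal X\sim\mu$, respectively. Define

$$\Psi(A):=\frac34\ln\frac1{\mu(A)}-D(\nu_A\|\nu).$$

Consider a partition of $A$ with finite entropy, and let $W$ be the cell containing $\mathcal X\sim\mu_A$. The chain rule gives

$$\mathbb E\Psi(W)-\Psi(A)=\frac34H(W)-I(W;\mathbf G)=H(W\mid\mathbf G)-\frac14H(W).\tag{8}$$

**Lemma 4.** (Stable Partition) Let $\mu(A)>0$.

(a) $\Psi(A)\ge\frac14\ln(1/\mu(A))$.

(b) The set of all subspaces is stable, and $A$ has a countable partition into stable sets with $\mathbb E\Psi(W)\le\Psi(A)$.

(c) If $A$ is stable and $\mathcal X\sim\mu_A$, then for all integrable $\varphi,\varphi'$,

$$\mathbb E|\varphi(\mathcal X)-\mathbb E\varphi|\le80\,\mathbb E|\varphi(\mathcal X)-\varphi'(\mathbf G)|.$$

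The proof is given in section 4.

Modify the protocol as follows. Suppose the current rectangle is $A\times B$ and Alice is to speak. Her original message partitions $A$ into finitely many sets. She partitions each of them by Lemma 4(b) and announces the stable cell containing $\mathcal X_1$. Bob does likewise. The new messages determine the old ones, and both sides of every rectangle are stable.

Under $\mathbb Q$, the inputs conditioned on $A\times B$ have law $\mu_A\otimes\mu_B$. The sum $\Psi(A)+\Psi(B)$ starts at zero. By (8), an original message raises its expectation by at most $3/4$ of the conditional entropy of that message given the past. The further partition does not raise it. These conditional entropies sum to at most $K\ln2$. By Lemma 4(a), the final rectangle therefore satisfies

$$\mathbb E_{\mathbb Q}\ln\frac1{\mathbb Q(A\times B)}\le3K.\tag{9}$$

Finally, whenever the next rectangle would have $\mathbb Q$-measure below ${\rm e}^{-100K}$, the speaker sends "abort" instead. All later messages are then empty, and the protocol accepts. By (9) and Markov's inequality, $\mathbb Q(\text{abort})\le0.03$. Hence

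$$\mathbb P(\text{accept})-\mathbb Q(\text{accept})\ge1/5.\tag{10}$$

At each time at most ${\rm e}^{100K}$ transcripts are not aborted. Thus $T_t$ takes at most $(r+1){\rm e}^{100K}\le{\rm e}^\kappa$ values.

### 3.2 Proof of (4)

Define $R'h(\mathbf G):=\mathbb E_{\mathbf w}h(\mathbf G\mathbf w)$, where $\mathbf w$ is uniform on the unit sphere of $\mathbb R^k$. Then $\mathbb E[R'h(\mathbf G)\mid\mathcal X]=Rh(\mathcal X)$.

**Lemma 5.** (Gaussian Sampling) Fix $\mathcal X$, and let $h$ be a probability density with respect to the uniform probability measure on its unit sphere. If $s=\int h\ln h$, then

$$\mathbb E|R'h(\mathbf G)-1|\le C\Big(\frac{1+s}{\sqrt d}\Big)^{1/4}.$$

The proof is given in section 5.

Fix a value $\tau$ of $T_t$ that is not aborted and has $\mathbb P(\tau)>0$. Let its rectangle be $A\times B$, and suppose by symmetry that Alice received message $t$. Put

$$g(\mathbf v):=\mathbb P(\mathcal X_2\in B\mid\mathbf v),\qquad L:=\int Rg\,{\rm d}\mu_A>0.$$

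Given $\tau$, her input has law $\mu_A$ under $\mathbb Q$ and law $(Rg/L)\mu_A$ under $\mathbb P$. Let $\eta(\tau)$ be the total variation distance between these laws. Under $\mathbb P$, given $\tau$ and $\mathcal X_1$, the vector $\mathbf v$ has density $h=g/Rg(\mathcal X_1)$ on the unit sphere of $\mathcal X_1$.

Applying Lemma 4(c) with $\varphi=Rg$ and $\varphi'=R'g$, we get

$$
\begin{aligned}
\eta(\tau)=\frac{\mathbb E_{\mu_A}|Rg-L|}{2L}
&\le\frac{40}{L}\,\mathbb E_{\mu_A}\mathbb E_{\mathbf G}\big|Rg(\mathcal X_1)-R'g(\mathbf G)\big|\\
&=40\,\mathbb E_{\mathbb P}\Big[\mathbb E_{\mathbf G}|1-R'h(\mathbf G)|\ \Big|\ \tau\Big].
\end{aligned}
$$

Inputs with $Rg(\mathcal X_1)=0$ contribute nothing, since $R'g(\mathbf G)=0$ almost surely for them.

Set $\eta(\tau)=0$ for aborted $\tau$. The average of $\int h\ln h$ over $(T_t,\mathcal X_1)$ is $J_t$. Lemma 5 and Jensen's inequality give

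$$\mathbb E_{\mathbb P}\,\eta(T_t)\le C\Big(\frac{1+J_t}{\sqrt d}\Big)^{1/4}.\tag{11}$$

Regard the output as message $r+1$, and let $\Delta_t$ be the total variation distance between the laws of $T_t$ under $\mathbb P$ and $\mathbb Q$. The first message depends only on $\mathcal X_1$, so $\Delta_1=0$. Message $t+1$ is a function of $T_t$ and the input of the receiver of message $t$, and it is constant after an abort. Therefore

$$\Delta_{t+1}\le\Delta_t+\mathbb E_{\mathbb P}\,\eta(T_t).$$

Since $\Delta_{r+1}\ge1/5$ by (10), summing (11) proves (4). □

## 4 Proof of Lemma 4

(a) Write $\mathcal X=\operatorname{span}\{\mathbf z_1,\dots,\mathbf z_d\}$, with independent standard Gaussian vectors $\mathbf z_i\in\mathbb R^n$. Conditioning on $\mathcal X\in A$ gives these vectors a joint law of relative entropy $\ln(1/\mu(A))$. Relative entropy with respect to a product measure is superadditive. By symmetry, the first $k$ vectors thus have relative entropy at most $\frac12\ln(1/\mu(A))$.

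Given $\mathcal X$, their span is a uniform $k$-dimensional subspace of $\mathcal X$. So is the column space of $\mathbf G$, and given its column space, $\mathbf G$ has a law that does not depend on $\mathcal X$. Data processing gives $D(\nu_A\|\nu)\le\frac12\ln(1/\mu(A))$, which is (a).

(b) Split a set along a sparse cut of relative measure $q\le1/2$. Fano's inequality gives

$$H(W\mid\mathbf G)\le\frac q{40}\ln\frac{40{\rm e}}q\le\frac q4\ln\frac1q\le\frac14H(W).$$

By (8), such a split does not increase the expected value of $\Psi$. The set of all subspaces has $\Psi=0$, while by (a) any nontrivial split of it has $\mathbb E\Psi(W)>0$. It is therefore stable.

Start from the trivial partition $W_0$ of $A$. Given $W_j$, stop if all cells are stable. Otherwise let $m_j$ be the supremum of $\mu_A(E)$ over all sparse cuts $E$ of all cells, and split along a cut with $\mu_A(E)\ge m_j/2$. At every step $\mathbb E\Psi(W_j)\le\Psi(A)$, so (a) gives $H(W_j)\le4\Psi(A)$.

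Suppose the process never stops. Step $j$ adds at least $(m_j/2)\ln2$ to the entropy, so $m_j\to0$. Let $W$ be the intersection of the nested cells containing $\mathcal X$. By monotone convergence,

$$\mathbb E\ln\frac1{\mu_A(W)}=\lim_jH(W_j)<\infty.$$

Thus $W$ almost surely has positive measure, and the limit cells form a countable partition with $H(W)=\lim_jH(W_j)$. Since $I(W;\mathbf G)\ge I(W_j;\mathbf G)$, (8) gives $\mathbb E\Psi(W)\le\Psi(A)$.

Suppose a limit cell $A'=\bigcap_jA_j$ had a sparse cut $E$. Replacing $A'$ by $A_j$ raises the probability in Definition 2 by at most $\mu(A_j\setminus A')$, which tends to zero. Then $E$ would be a sparse cut of $A_j$ for all large $j$, contradicting $m_j\to0$.

(c) For each real $u$, the smaller of the sets $A\cap\{\varphi>u\}$ and $A\cap\{\varphi\le u\}$ is not a sparse cut. Hence

$$\Pr\big(1_{\varphi(\mathcal X)>u}\ne1_{\varphi'(\mathbf G)>u}\big)\ge\frac1{40}\min\{\mu_A(\varphi>u),\mu_A(\varphi\le u)\}.$$

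Integrating over $u$ gives $\mathbb E|\varphi-\varphi'|\ge\frac1{40}\mathbb E|\varphi-m|$, where $m$ is a median of $\varphi$. Finally, $\mathbb E|\varphi-\mathbb E\varphi|\le2\,\mathbb E|\varphi-m|$. □

## 5 Proof of Lemma 5

Lemma 5 is a relative of the sampling theorem of Klartag and Regev [7], which also uses hypercontractivity. We need the following inequality.

**Lemma 6.** [18] Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_q$ be jointly Gaussian standard vectors with $\mathbb E\boldsymbol\xi_i\boldsymbol\xi_j^{\rm T}=\Gamma_{ij}\mathbf I$. If $\|\boldsymbol\Gamma\|\le p$, then for every $h\ge0$,

$$\mathbb E\prod_{i=1}^qh(\boldsymbol\xi_i)\le\big(\mathbb Eh(\boldsymbol\xi_1)^p\big)^{q/p}.$$

Put $\beta=((1+s)/\sqrt k)^{1/2}$. The expectation in Lemma 5 is at most $2$, so we may assume $\beta\le1$. Let $u=\beta\sqrt k$ and $h_1=h\,1_{h\le{\rm e}^u}$. By (3), $\int(h-h_1)\le(1+s)/u=\beta$.

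Take independent copies $\mathbf w,\mathbf w'$ and put $x=|\mathbf w^{\rm T}\mathbf w'|$. Given $\mathbf w,\mathbf w'$, Lemma 6 applies to $\mathbf G\mathbf w,\mathbf G\mathbf w'\in\mathcal X$ with $p=1+x$. Since $\int h_1^{1+x}\le{\rm e}^{ux}$,

$$\mathbb E\big(R'h_1(\mathbf G)\big)^2\le\mathbb E\,{\rm e}^{2ux}\le1+\beta\,\mathbb E\,{\rm e}^{2\sqrt k\,x}\le1+C\beta.$$

The second step is convexity, and the third uses (3). Since $\mathbb ER'h_1\ge1-\beta$, we get $\mathbb E(R'h_1-1)^2\le C\beta$. Consequently $\mathbb E|R'h-1|\le C\sqrt\beta+\beta$, as required. □

## 6 Proof of Lemma 2

Following the growth of information about a planted vector step by step is the approach of [13] for matrix–vector queries. A one-message bound of order $\kappa/d$ for a planted shared vector appears in [11].

### 6.1 Useful Lemmas

The first lemma is a form of the standard comparison of internal and external information [19].

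**Lemma 7.** Under $\mathbb P$, $I(\mathbf v;T_t\mid\mathcal X_1)+I(\mathbf v;T_t\mid\mathcal X_2)\le I(\mathbf v;T_t)$.

*Proof.* Let $M$ be a message of Alice and $T$ the preceding transcript. Then $I(\mathbf v;M\mid T,\mathcal X_1)=0$. The two inputs are independent given $(\mathbf v,T)$, so

$$I(\mathbf v;M\mid T,\mathcal X_2)=H(M\mid T,\mathcal X_2)-H(M\mid T,\mathbf v)\le I(\mathbf v;M\mid T).$$

Bob's messages are symmetric. Sum over all messages using the chain rule. □

The second is the Busemann–Straus–Grinberg inequality [20], in its version for bounded Borel sets [21], applied to the star-shaped set with radial function $h^{1/d}$.

**Lemma 8.** [20, 21] For every bounded Borel function $h\ge0$ on the unit sphere of $\mathbb R^n$,

$$\int(Rh)^n\,{\rm d}\mu\le\Big(\int h^{n/d}\,{\rm d}\sigma\Big)^d.$$

In the rest of this section, $T=T_t$, $\mathcal X$ is the input of the sender of message $t$, and $J=J_{t-1}$. A sender learns nothing from its own message, so $I(\mathbf v;T\mid\mathcal X)=J$. Lemma 7 gives

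$$J_t\le I(\mathbf v;T)-J.\tag{12}$$

Let $f_\tau\le1/\mathbb P(\tau)$ be the density of $\mathbf v$ given $T=\tau$ with respect to $\sigma$. Then $I(\mathbf v;T)=\mathbb E\ln f_T(\mathbf v)$.

### 6.2 Proof of (5)

Put $p=80\kappa/d$ and let $1\le s\le\kappa$. We first show that for every subset $S$ of the sphere,

$$\sigma(S)\le{\rm e}^{-2sp}\quad\Longrightarrow\quad\mu\big(R1_S>{\rm e}^{-s}\big)\le2{\rm e}^{-2\kappa}.\tag{13}$$

Let $q=\lceil2\kappa/s\rceil$, so that $2\kappa\le qs\le3\kappa$. Let $\mathbf a_1,\dots,\mathbf a_q$ be independent uniform unit vectors in $\mathbb R^d$, with Gram matrix $\boldsymbol\Gamma$. The norm $\|\boldsymbol\Gamma\|$ is at most twice the maximum of $\sum_i(\mathbf a_i^{\rm T}\mathbf x)^2$ over a $1/4$-net of the unit sphere, which can be chosen with at most $9^d$ points. By (3),

$$\Pr(\|\boldsymbol\Gamma\|>p)\le9^d\,2^{q/2}{\rm e}^{-dp/8}\le{\rm e}^{-6\kappa}.$$

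Realize $\mathcal X$ as the column space of an independent $n\times d$ matrix $\mathbf Z$ with standard Gaussian entries. Given $\mathcal X$, the direction of $\mathbf Z\mathbf a_1$ is uniform in $\mathcal X$. Jensen's inequality and Lemma 6 give

$$\int(R1_S)^q\,{\rm d}\mu\le\mathbb E\prod_{i=1}^q1_S(\mathbf Z\mathbf a_i)\le{\rm e}^{-6\kappa}+\sigma(S)^{q/p}\le{\rm e}^{-6\kappa}+{\rm e}^{-2sq}.$$

Markov's inequality now proves (13).

Apply (13) to the sets $S_\tau=\{\ln f_\tau>2sp\}$. There are at most ${\rm e}^\kappa$ of them. Thus, except with probability $2{\rm e}^{-\kappa}\le2{\rm e}^{-s}$, we have $R1_{S_T}(\mathcal X)\le{\rm e}^{-s}$.

Let $h$ be the density of $\mathbf v$ given $(T,\mathcal X)$ on the unit sphere of $\mathcal X$. Separating the case $h(\mathbf v)>{\rm e}^{s/2}$, we obtain

$$\mathbb P\big(\ln f_T(\mathbf v)>2sp\big)\le2{\rm e}^{-s}+{\rm e}^{-s/2}+\mathbb P\big(\ln h(\mathbf v)>s/2\big).\tag{14}$$

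This also holds for $s>\kappa$, because $f_\tau\le1/\mathbb P(\tau)$ bounds the left side by ${\rm e}^{\kappa-2sp}\le{\rm e}^{-s}$.

By (3), $\mathbb E\ln_+h(\mathbf v)\le J+1/{\rm e}$. Integrating (14) over $s\ge1$ gives

$$I(\mathbf v;T)\le2p\Big(1+\frac2{\rm e}+\frac2{\sqrt{\rm e}}+2J+\frac2{\rm e}\Big)\le\frac{320\kappa}d(J+2).$$

With (12), this proves (5).

### 6.3 Proof of (6)

Let $h_\tau=f_\tau^{d/n}$. Lemma 8 gives $\int(Rh_\tau)^n{\rm d}\mu\le1$. We use the Gibbs inequality $\mathbb E_\alpha\varphi\le D(\alpha\|\alpha')+\ln\mathbb E_{\alpha'}{\rm e}^\varphi$ twice, first for $\mathbf v$ given $(T,\mathcal X)$ and then for $\mathcal X$ given $T$:

$$\frac dn\,I(\mathbf v;T)=\mathbb E\ln h_T(\mathbf v)\le J+\frac1n\,\mathbb E\ln\big(Rh_T(\mathcal X)\big)^n\le J+\frac{I(\mathcal X;T)}n\le J+\frac\kappa n.$$

With (12), this proves (6). □

## 7 Proof of Lemma 3

(a) Put $m=n-d$. For a closed set $S$ of unit vectors, let $w(S)=\mathbb E\sup_{\mathbf z\in S}\mathbf g^{\rm T}\mathbf z$, with $\mathbf g$ standard Gaussian. Gordon's theorem [22] states that if $w(S)\le\sqrt m-1-u$ with $u>0$, then a uniform subspace of codimension $m$ meets $S$ with probability at most ${\rm e}^{-u^2/2}$.

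Fix $\mathcal X_2$, and let $S$ consist of the unit vectors at angle at most $\gamma$ from it. Let $\mathbf g_1,\mathbf g_2$ be the components of $\mathbf g$ in $\mathcal X_2$ and $\mathcal X_2^\perp$. Both $\mathbb E(\|\mathbf g_1\|-\sqrt d)^2$ and $\mathbb E(\|\mathbf g_2\|-\sqrt m)^2$ are at most $2$. Since $m\ge d$ and $\gamma\le\pi/4$,

$$w(S)=\mathbb E\max_{0\le\phi\le\gamma}\big(\|\mathbf g_1\|\cos\phi+\|\mathbf g_2\|\sin\phi\big)\le\sqrt d\cos\gamma+\sqrt m\sin\gamma+2.$$

Because $\sqrt\rho\,(1-\sin\gamma)=\cos\gamma$, the choice of $m$ gives

$$\sqrt m(1-\sin\gamma)-\sqrt d\cos\gamma\ge24(1-\sin\gamma)\ge7.$$

We may therefore take $u=4$.

(b) Let $\varphi(\mathcal X_2)=\mathbb Q^\perp(\mathcal X_1\in A\mid\mathcal X_2)$. Its mean is $\mu(A)$, so

$$|\mathbb Q^\perp(A\times B)-\mathbb Q(A\times B)|^2\le\operatorname{Var}\varphi=\Pr(\mathcal X,\mathcal X'\in A)-\mu(A)^2,$$

where $\mathcal X,\mathcal X'$ are independent uniform subspaces of $\mathcal X_2^\perp$.

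The law of $(\mathcal X,\mathcal X')$ and the law $\mathbb Q$ are both rotation invariant, and principal angles determine a pair up to rotation. The right side is thus at most the TV distance between the laws of the principal angles of an independent pair in $\mathbb R^{n-d}$ and in $\mathbb R^n$.

The cosines of these angles are the singular values of the $d\times d$ corner of a uniform orthogonal matrix of order $n-d$ or $n$. After multiplication by $\sqrt n$, both corners converge in total variation to a matrix of independent standard Gaussians [23]. □

## 8 Proof of the upper bounds

### 8.1 Proof of the upper bound in (1)

It suffices to treat $r\le\ln d$. Put $\Lambda=2000\,d^{1/(4r)}$ and $b=2\Lambda^2d$.

Following the idea of Raz [6], a vector $\mathbf x$ with $\|\mathbf x\|^2=b$ is transmitted by pointing into a shared list of standard Gaussian vectors. Put $\ell(\mathbf z)=\exp(\mathbf z^{\rm T}\mathbf x-b/2)$. The sender keeps each listed $\mathbf z$ with probability ${\rm e}^{-b}\ell(\mathbf z)1_{\ell(\mathbf z)\le{\rm e}^b}$ and sends the index of the first one kept.

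That vector has law $\mathcal N(\mathbf x,\mathbf I)$ conditioned on an event of probability at least $1-{\rm e}^{-b/8}$. Its index exceeds $\lceil{\rm e}^{2b}\rceil$ with probability at most $\exp(-{\rm e}^b/2)$. So, up to a total error $o(1)$ as $d\to\infty$, we may assume that a message of $O(b)$ bits delivers $\mathbf x+\mathbf g$, with $\mathbf g$ a fresh standard Gaussian vector.

Alice draws a standard Gaussian vector $\mathbf y_0\in\mathcal X_1$. At step $t$ the sender holds $\mathbf y_{t-1}$.

- If $\|\mathbf y_{t-1}\|^2>2d$, the sender signals acceptance.
- Otherwise the sender transmits $\mathbf x_t=\sqrt b\,\mathbf y_{t-1}/\|\mathbf y_{t-1}\|$. The receiver defines $\mathbf y_t$ as the projection of $\mathbf x_t+\mathbf g_t$ onto its own subspace.

At the end, the receiver accepts if $\|\mathbf y_r\|^2>d+20\sqrt d$. The cost is $O(rb)=O(rd^{1+1/(2r)})$.

If the subspaces are orthogonal, every $\|\mathbf y_t\|^2$ has the $\chi^2_d$ law. By Chebyshev's inequality, the acceptance probability is at most $2r/d+1/200$.

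If they share a unit vector $\mathbf v$, then, as long as acceptance has not been signalled,

$$|\mathbf v^{\rm T}\mathbf y_t|\ge\Lambda|\mathbf v^{\rm T}\mathbf y_{t-1}|-|\mathbf v^{\rm T}\mathbf g_t|.$$

With probability at least $0.9$, both $|\mathbf v^{\rm T}\mathbf y_0|\ge1/20$ and $\sum_t\Lambda^{-t}|\mathbf v^{\rm T}\mathbf g_t|\le1/40$ hold. In that case $|\mathbf v^{\rm T}\mathbf y_r|\ge\Lambda^r/40\ge50d^{1/4}$.

Given the past, the squared norm of the part of $\mathbf y_r$ orthogonal to $\mathbf v$ is a noncentral $\chi^2_{d-1}$ variable. It exceeds $d-1-20\sqrt d$ with probability at least $0.99$. Hence the protocol accepts with probability greater than $2/3$.

### 8.2 Proof of the converse in Theorem 2

If $N>Cd$, both parties first apply a shared Gaussian projection into $n=Cd$ dimensions. By [1, Theorem 1] with $\varepsilon=1/4$, with probability at least $0.99$ the smallest projected angle $\psi_1$ satisfies

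$$\big|\sin^2\psi_1-(1-d/n)\sin^2\theta_1\big|\le\tfrac14\sin^2\theta_1.$$

Let $\mathbf P_1,\mathbf P_2$ be the orthogonal projectors onto the resulting subspaces, and put $\mathbf S=\mathbf P_1\mathbf P_2\mathbf P_1$. If $\theta_1=0$, then $\mathbf S$ has eigenvalue $1$. If $\theta_1\ge\gamma$, its spectrum lies in $[0,a]$, where $a=1-\frac14\sin^2\gamma$.

Let $f$ be the Chebyshev polynomial of degree $j=\lceil C\gamma^{-1}\ln d\rceil$ for the interval $[0,a]$, normalized by $f(1)=1$. Then $|f|\le2{\rm e}^{-j\sin\gamma}\le1/d$ on $[0,a]$.

Alice draws a standard Gaussian vector $\mathbf g$ in her subspace. With $2j$ messages she learns $\mathbf S\mathbf g,\dots,\mathbf S^j\mathbf g$, and hence $f(\mathbf S)\mathbf g$. With probability at least $0.9$, its norm is at least $1/20$ in the first case and at most $2/\sqrt d$ in the second.

The projectors are contractions, and the coefficients of $f$ are at most $C^j$ in absolute value. Rounding each transmitted coordinate to $O(j)$ bits therefore changes $f(\mathbf S)\mathbf g$ by at most $1/100$. The total cost is $O(nj^2)=O(\gamma^{-2}d\ln^2d)$. □
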